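\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\top}
\newcommand{\Diag}{\mathrm{Diag}}

\begin{document}

\title{An elementary proof of the sparse Hanson--Wright inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two Hanson--Wright inequalities of Dai, He, Wang and Zhu for sparse $\alpha$-sub-exponential vectors: the general bound for $0<\alpha\le2$ and the refined bound for $0<\alpha\le1$. The main observation is that, up to any fixed order, the moments of such a coordinate are dominated by those of a sparser Gaussian variable with the same variance proxy. Both inequalities then follow from one binomial expansion, applied one coordinate at a time. The proof needs no decoupling, contraction principle, concentration of measure or previously known chaos estimate.
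\end{abstract}

\section{Introduction}

Hanson--Wright inequalities bound the fluctuations of $\xi^\T A\xi$, where $A=(a_{ij})_{n\times n}$ is deterministic and $\xi$ has independent centered coordinates. The size of a coordinate is measured by
\[
\|\zeta\|_{\Psi_\alpha}=\inf\{u>0:\ \E\exp(|\zeta|^\alpha/u^\alpha)\le2\}.
\]
If $\|\xi_i\|_{\Psi_\alpha}\le1$ for all $i$ and $0<\alpha\le2$, then
\begin{equation}\label{eq:dense}
\PP\{|\xi^\T A\xi-\E\xi^\T A\xi|\ge t\}\le2\exp\Big(-c(\alpha)\min\Big\{\frac{t^2}{\|A\|_F^2},\Big(\frac{t}{\|A\|}\Big)^{\alpha/2}\Big\}\Big).
\end{equation}
The case $\alpha=2$ is the classical inequality \cite{HW,RV}. The other cases are due to G\"otze, Sambale and Sinulis \cite{GSS} and to Sambale \cite{Sam}. They go back to the two-sided moment estimates for chaoses of Adamczak and Lata{\l}a \cite{AL} and of Kolesko and Lata{\l}a \cite{KL}.

In the sparse model, the $i$-th coordinate is kept with probability $p_i$ and is otherwise set to zero. One then wants to replace $\|A\|_F^2$ in \eqref{eq:dense} by the smaller quantity
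\begin{equation}\label{eq:sigma}
\sigma^2=\sum_i a_{ii}^2p_i+\sum_{i\ne j}a_{ij}^2p_ip_j .
\end{equation}
Zhou \cite{Zhou} did this for $\alpha=2$. He, Wang and Zhu \cite{HWZ} reached all $\alpha>0$ by counting multigraphs, with weighted row sums and the largest entry in place of $\|A\|$. Dai, He, Wang and Zhu \cite{DHWZ} proved the full sparse analogue of \eqref{eq:dense}, together with a four-term refinement for $\alpha\le1$. Dai and Wang \cite{DW} extended the refinement to polynomials, and logarithmic improvements for lighter tails appear in \cite{DHWZ2}. The purpose of this note is to prove both theorems of \cite{DHWZ} from first principles.

\paragraph{Notation}
We write $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ for the spectral norm, the Frobenius norm and the largest absolute entry of $A$, and $\|Z\|_{L_r}=(\E|Z|^r)^{1/r}$. The symbol $\lesssim$ hides a universal constant, and $\lesssim_\alpha$ hides one that depends on $\alpha$ alone. We read $t/0$ as $+\infty$ for $t>0$. \emph{The letter $r$ always denotes a positive even integer.} The vector $g=(g_1,\dots,g_n)^\T$ is standard Gaussian and independent of everything else. Since $\E g_1^{2k}=(2k-1)!!$, we have $\E g_1^{2k}\ge k!$ and $\|g_1\|_{L_r}\le\sqrt r$.

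\paragraph{Organization of the paper}
Section~\ref{sec:main} states the theorems, and Section~\ref{sec:disc} explains the method and its sources. Section~\ref{sec:prelim} proves a comparison in one variable and lifts it to $n$ variables. Section~\ref{sec:proofs} deduces the theorems.

\subsection{Main results}\label{sec:main}

Let $\delta_1,\dots,\delta_n,\zeta_1,\dots,\zeta_n$ be independent, with $\delta_i\sim\mathrm{Bernoulli}(p_i)$, $\E\zeta_i=0$ and $\|\zeta_i\|_{\Psi_\alpha}\le L$ for some $L>0$. Put $\xi_i=\delta_i\zeta_i$. Let $A$ be a real symmetric matrix, and define $\sigma$ by \eqref{eq:sigma}.

\begin{theorem}[{\cite[Theorem 1]{DHWZ}}]\label{thm:1}
For $0<\alpha\le2$ and $t>0$,
\[
\PP\{|\xi^\T A\xi-\E\xi^\T A\xi|\ge L^2t\}\le2\exp\Big(-c(\alpha)\min\Big\{\frac{t^2}{\sigma^2},\Big(\frac t{\|A\|}\Big)^{\alpha/2}\Big\}\Big),
\]
where $c(\alpha)>0$ depends only on $\alpha$.
\end{theorem}

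The refinement involves two more parameters:
\[
\lambda=\big\|(a_{ij}\sqrt{p_ip_j})_{n\times n}\big\|,\qquad
\rho=\max_i\Big(\sum_ja_{ij}^2p_j\Big)^{1/2}.
\]

\begin{theorem}[{\cite[Theorem 2]{DHWZ}}]\label{thm:2}
For $0<\alpha\le1$ and $t>0$,
\[
\PP\{|\xi^\T A\xi-\E\xi^\T A\xi|\ge L^2t\}\le2\exp\Big(-c(\alpha)\min\Big\{\frac{t^2}{\sigma^2},\frac t\lambda,\Big(\frac t\rho\Big)^{\frac{2\alpha}{2+\alpha}},\Big(\frac t{\|A\|_\infty}\Big)^{\frac\alpha2}\Big\}\Big).
\]
\end{theorem}

\begin{remark}[Comparison with the proofs in \cite{DHWZ,DW}]
The proof of Theorem~\ref{thm:1} in \cite{DHWZ} passes to Weibull variables by decoupling and contraction. It then quotes separate chaos estimates for $\alpha\le1$ and $\alpha\ge1$, and applies Talagrand's convex concentration inequality twice. The diagonal part and Theorem~\ref{thm:2} rely on the moment theorem of Hitczenko, Montgomery-Smith and Oleszkiewicz \cite{HMO}. The later proof in \cite{DW} covers $\alpha\le1$ and uses decoupling, contraction and the main theorem of \cite{KL}.

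None of these results is used below. Our tools are the binomial theorem, the inequalities of Jensen, Minkowski and Markov, and the rotation invariance of $g$. The Bernstein-type bound for the diagonal and the Gaussian case of \eqref{eq:dense} are proved along the way.
\end{remark}

\subsection{Discussion}\label{sec:disc}

To bound the $r$-th moment of a diagonal-free quadratic form, we only need the first $r$ moments of each coordinate. After scaling, the $2k$-th moment of a coordinate is at most $p\,(k!)^{2/\alpha}$. For $k\le r$ and $\alpha\le2$,
\[
p\,(k!)^{2/\alpha}\le \frac ph\cdot h^k\,\E g_1^{2k},\qquad h=r^{2/\alpha-1}.
\]
The right side is the $2k$-th moment of an $N(0,h)$ variable that is kept with probability $p/h$. Thus \emph{heavy tails can be traded for extra sparsity}. The variance of the new variable is still $p$, so $\sigma$ is unaffected. The term $r\|A\|$ in the Gaussian moment bound becomes $rh\|A\|=r^{2/\alpha}\|A\|$, which is exactly what Theorem~\ref{thm:1} requires. We are not aware of an earlier use of this reduction. For $\alpha\le1$, the same moment bounds allow a comparison with an $N(0,p)$ variable up to an additive error, and this gives Theorem~\ref{thm:2}.

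The other ingredients are adapted from earlier work. Replacing coordinates one at a time is Lindeberg's method, and tensorizing one-variable moment inequalities is standard in hypercontractivity; see \cite{KS}. Gaussian replacement with errors given by derivatives, as in Lemmas~\ref{lem:one}(ii) and~\ref{lem:replace}, comes from the work on global hypercontractivity of Keevash, Lifshitz, Long and Minzer \cite{KLLM} and of Keller, Lifshitz and Marcus \cite[Section 3]{KLM}. That only the second and the $r$-th moments matter for $\alpha\le1$ is the principle behind \cite{HMO,KL}. Conditioning on the selectors, as in Proposition~\ref{prop:off}, follows \cite{Zhou,DHWZ}, and the moment count there is of the kind used for subgraph counts in \cite{JOR}.

Two other arguments are close in spirit. Ziemann \cite{Zie} proves the dense sub-Gaussian inequality without decoupling. In \cite{DHWZ2}, even moments of bounded variables are compared with those of sums of sparse exponential variables, to which known chaos bounds are then applied.

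\section{Preliminaries}\label{sec:prelim}

\subsection{Tails and moments}

The following standard fact reduces both theorems to bounds on even moments.

\begin{lemma}\label{lem:tail}
Suppose that $\|Z\|_{L_r}\le C\sum_{l=1}^mv_lr^{\beta_l}$ for all even $r\ge2$, where $C\ge1$, $v_l\ge0$ and $\beta_l\ge1/2$. Then, for $t>0$,
\[
\PP\{|Z|\ge t\}\le2e^{-u/3},\qquad u=(emC)^{-2}\min_l\,(t/v_l)^{1/\beta_l}.
\]
\end{lemma}

\begin{proof}
If $u<2$, the bound exceeds $1$, and if $u=\infty$, then $Z=0$. Otherwise choose an even $r\in[u/2,u]$. Then $v_lr^{\beta_l}\le t/(emC)$ for each $l$, so $\|Z\|_{L_r}\le t/e$. Markov's inequality gives $\PP\{|Z|\ge t\}\le e^{-r}\le e^{-u/2}$.
\end{proof}

\subsection{Comparison in one variable}

Set $\kappa_\alpha=\frac14(\alpha/2)^{1/\alpha}$. In the next lemma $\zeta$ need not be centered.

\begin{lemma}\label{lem:one}
Let $\delta\sim\mathrm{Bernoulli}(p)$ be independent of $\zeta$, where $\|\zeta\|_{\Psi_\alpha}\le1$. Put $X=\kappa_\alpha(\delta\zeta-\E\delta\zeta)$, and let $a,b\in\R$.
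\begin{itemize}
\item[(i)] Let $0<\alpha\le2$ and $h=r^{2/\alpha-1}\ge1$. If $\tau$ equals $h$ with probability $p/h$ and $0$ otherwise, then
\[
\E(b+aX)^r\le\E(b+a\sqrt\tau\,g_1)^r .
\]
\item[(ii)] Let $0<\alpha\le1$ and $K=r^{1/\alpha}$. Then
\[
\E(b+aX)^r\le\E(b+a\sqrt p\,g_1)^r+pK^ra^r .
\]
\end{itemize}
\end{lemma}

\begin{proof}
By homogeneity we may take $a=1$. Raise $u^k\le k!\,e^u$ to the power $2/\alpha$, with $u=\alpha|\zeta|^\alpha/2$. This gives $(4\kappa_\alpha\zeta)^{2k}\le(k!)^{2/\alpha}e^{|\zeta|^\alpha}$. Since $\E e^{|\zeta|^\alpha}\le2$, an independent copy $X'$ of $X$ satisfies
\[
\E(X-X')^{2k}\le\E(2\kappa_\alpha\delta\zeta)^{2k}\le2^{-k}p\,(k!)^{2/\alpha},\qquad k\ge1 .
\]
The odd moments of $X-X'$ vanish and $\E X'=0$. Hence, by Jensen's inequality,
\begin{equation}\label{eq:binom}
\E(b+X)^r\le\E(b+X-X')^r\le b^r+p\sum_{k=1}^{r/2}2^{-k}\binom r{2k}(k!)^{2/\alpha}\,b^{r-2k}.
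\end{equation}
All powers of $b$ here are even, and $k!\le r^{k-1}$ throughout the sum.

(i) We have $p\,(k!)^{2/\alpha}\le p\,h^{k-1}k!\le\E(\sqrt\tau g_1)^{2k}$. So \eqref{eq:binom} is bounded term by term by the expansion of $\E(b+\sqrt\tau g_1)^r$.

(ii) Since $(2k)!\ge2(k!)^2$ and $2/\alpha\ge2$,
\[
\binom r{2k}(k!)^{2/\alpha}\le\binom r2r^{2k-2}(k!)^{2/\alpha-2}\le\binom r2K^{2k-2}.
\]
Also $K^{2k-2}b^{r-2k}\le b^{r-2}+K^{r-2}$ and $\sum_{k\ge1}2^{-k}=1$. Therefore \eqref{eq:binom} is at most
\[
b^r+p\binom r2b^{r-2}+p\binom r2K^{r-2}.
\]
The first two terms begin the expansion of $\E(b+\sqrt pg_1)^r$, whose other terms are nonnegative. The third is at most $pK^r$ because $r\le K$.
\end{proof}

\subsection{Replacement principle}

A polynomial is \emph{multi-affine} if it has degree at most one in each variable. For $S\subset\{1,\dots,n\}$ write $\partial_S=\prod_{i\in S}\partial_i$, with $\partial_\emptyset F=F$.

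\begin{lemma}\label{lem:replace}
Let $X_1,\dots,X_n,Y_1,\dots,Y_n\in L_r$ be independent, and let $w_i\ge0$. Suppose that
\[
\E(b+aX_i)^r\le\E(b+aY_i)^r+w_ia^r\qquad\text{for all $i$ and all }a,b\in\R .
\]
Then every multi-affine polynomial $F$ satisfies
\[
\E F(X)^r\le\sum_{S\subset\{1,\dots,n\}}\Big(\prod_{i\in S}w_i\Big)\,\E\big(\partial_SF(Y)\big)^r .
\]
In particular, $\E F(X)^r\le\E F(Y)^r$ if all $w_i$ vanish.
\end{lemma}

\begin{proof}
Let $Z^i=(Y_1,\dots,Y_i,X_{i+1},\dots,X_n)$. A multi-affine $H$ has the form $b+ax_i$, where $b$ and $a=\partial_iH$ do not involve $x_i$. Conditioning on the other coordinates gives
\[
\E H(Z^{i-1})^r\le\E H(Z^i)^r+w_i\,\E\big(\partial_iH(Z^i)\big)^r .
\]
Start from $\E F(Z^0)^r$. At step $i=1,\dots,n$, apply this inequality to each $H=\partial_SF$ with $S\subset\{1,\dots,i-1\}$.
\end{proof}

\subsection{Diagonal sums and Gaussian quadratic forms}

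The two estimates below are known (see \cite{HWZ,RV}). Both follow from the linear case of Lemma~\ref{lem:replace}.

\begin{coro}\label{cor:diag}
Let $\xi$ be as in Section~\ref{sec:main}, with $L=1$ and $0<\alpha\le2$. For real $a_1,\dots,a_n$,
\begin{equation}\label{eq:diag}
\Big\|\sum_ia_i(\xi_i^2-\E\xi_i^2)\Big\|_{L_r}\lesssim_\alpha\sqrt r\Big(\sum_ia_i^2p_i\Big)^{1/2}+r^{2/\alpha}\max_i|a_i| .
\end{equation}
For every symmetric matrix $M$ with zero diagonal,
\begin{equation}\label{eq:gauss}
\|g^\T Mg\|_{L_r}\lesssim\sqrt r\,\|M\|_F+r\|M\| .
\end{equation}
\end{coro}

\begin{proof}
We have $\xi_i^2=\delta_i\zeta_i^2$ and $\|\zeta_i^2\|_{\Psi_{\alpha/2}}\le1$, with $\alpha/2\le1$. So Lemma~\ref{lem:one}(ii) applies to $X_i=\kappa_{\alpha/2}(\xi_i^2-\E\xi_i^2)$, with $K=r^{2/\alpha}$. Let $T$ be the right side of \eqref{eq:diag}. By Lemma~\ref{lem:replace},
\begin{align*}
\E\Big(\sum_ia_iX_i\Big)^r&\le\E\Big(\sum_ia_i\sqrt{p_i}\,g_i\Big)^r+\sum_ip_i(Ka_i)^r\\
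&\le T^r+T^{r-2}K^2\sum_ip_ia_i^2\le(1+K^2)\,T^r .
\end{align*}
Since $r^{1/r}\le2$, taking $r$-th roots proves \eqref{eq:diag}.

The eigenvalues $\mu_i$ of $M$ sum to zero. By rotation invariance, $g^\T Mg$ has the law of $\sum_i\mu_i(g_i^2-1)$. As $\|g_i/2\|_{\Psi_2}\le1$, \eqref{eq:gauss} follows from \eqref{eq:diag} with $\alpha=2$ and $p_i=1$.
\end{proof}

\section{Proofs of main results}\label{sec:proofs}

By scaling, assume that $L=1$. Put $X=\kappa_\alpha\xi$. Since $\E\xi_i=0$, Lemma~\ref{lem:one} applies to each $X_i$. Let $B=(b_{ij})$ be the matrix $A$ with its diagonal set to zero, so that $F(x)=x^\T Bx$ is multi-affine. Separating the diagonal and using \eqref{eq:diag}, we get
\begin{equation}\label{eq:split}
\|\xi^\T A\xi-\E\xi^\T A\xi\|_{L_r}\lesssim_\alpha\|X^\T BX\|_{L_r}+\sqrt r\,\sigma+r^{2/\alpha}\|A\|_\infty .
\end{equation}
Every entry of a matrix is bounded by its spectral norm, so deleting the diagonal at most doubles that norm.

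\subsection{The general inequality for \texorpdfstring{$0<\alpha\le2$}{0 < alpha <= 2}}

\begin{prop}\label{prop:off}
For $0<\alpha\le2$, we have $\|X^\T BX\|_{L_r}\lesssim\sqrt r\,\sigma+r^{2/\alpha}\|B\|$.
\end{prop}

\begin{proof}
Let $h=r^{2/\alpha-1}$. Take independent variables $\tau_i\in\{0,h\}$ with $\E\tau_i=p_i$, independent of $X$, and set
\[
D=\Diag(\sqrt{\tau_1},\dots,\sqrt{\tau_n}),\qquad W=\|DBD\|_F^2=\sum_{i\ne j}b_{ij}^2\tau_i\tau_j .
\]
Lemmas~\ref{lem:one}(i) and~\ref{lem:replace} let us replace $X$ by $Dg$. We then apply \eqref{eq:gauss} conditionally on $D$. Since $\|DBD\|\le h\|B\|$,
\begin{equation}\label{eq:cond}
\|X^\T BX\|_{L_r}\le\|g^\T DBDg\|_{L_r}\lesssim\sqrt r\,(\E W^{r/2})^{1/r}+rh\|B\| .
\end{equation}

Let $0\le l<r/2$, and let $U\ge0$ be one term in the expansion of $W^l$. It depends only on $(\tau_i)_{i\in I}$ for some set $I$ with $|I|\le r$. Each row of $B$ has Euclidean norm at most $\|B\|$, so the terms of $W$ with $i\in I$ or $j\in I$ add up to at most $2rh^2\|B\|^2$. The sum of the remaining terms is independent of $U$ and has mean at most $\sigma^2$. Hence
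\[
\E(UW)\le(\sigma^2+2rh^2\|B\|^2)\,\E U .
\]
Summing over $U$ and iterating in $l$ gives $\E W^{r/2}\le(\sigma^2+2rh^2\|B\|^2)^{r/2}$. Insert this in \eqref{eq:cond} and use $rh=r^{2/\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Since $\|B\|\le2\|A\|$ and $\|A\|_\infty\le\|A\|$, Proposition~\ref{prop:off} and \eqref{eq:split} give
\[
\|\xi^\T A\xi-\E\xi^\T A\xi\|_{L_r}\lesssim_\alpha\sqrt r\,\sigma+r^{2/\alpha}\|A\|
\]
for every even $r\ge2$. Lemma~\ref{lem:tail} turns this into the stated tail bound.
\end{proof}

\subsection{The refined inequality for \texorpdfstring{$0<\alpha\le1$}{0 < alpha <= 1}}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Put $K=r^{1/\alpha}$, $P=\Diag(\sqrt{p_1},\dots,\sqrt{p_n})$, $\rho_i=(\sum_jb_{ij}^2p_j)^{1/2}\le\rho$, and
\[
T=\sqrt r\,\sigma+r\lambda+\sqrt rK\rho+K^2\|A\|_\infty .
\]
By Lemma~\ref{lem:one}(ii), Lemma~\ref{lem:replace} applies with $Y=Pg$ and $w_i=p_iK^r$. The variable $\partial_iF(Y)=2\sum_jb_{ij}\sqrt{p_j}\,g_j$ is centered Gaussian with standard deviation $2\rho_i$. Also $\partial_i\partial_jF=2b_{ij}$, and higher derivatives vanish. Thus
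\[
\E(X^\T BX)^r\le\E(g^\T PBPg)^r+\sum_ip_i\big(2\sqrt rK\rho_i\big)^r+\sum_{i<j}p_ip_j\big(2K^2b_{ij}\big)^r .
\]
Since $\|PBP\|_F\le\sigma$ and $\|PBP\|\le2\lambda$, \eqref{eq:gauss} bounds the first term by $(CT)^r$, with $C$ universal. In each of the two sums, bound $r-2$ of the $r$ equal factors in absolute value by $2T$. As $\sum_ip_i\rho_i^2=\sum_{i\ne j}p_ip_jb_{ij}^2\le\sigma^2$, the two sums together are at most
\[
(2T)^{r-2}\big(4rK^2\sigma^2+4K^4\sigma^2\big)\le(K^2+K^4)(2T)^r .
\]
Because $K^{1/r}\le2^{1/\alpha}$, we obtain $\|X^\T BX\|_{L_r}\lesssim_\alpha T$. By \eqref{eq:split},
\[
\|\xi^\T A\xi-\E\xi^\T A\xi\|_{L_r}\lesssim_\alpha\sqrt r\,\sigma+r\lambda+r^{1/2+1/\alpha}\rho+r^{2/\alpha}\|A\|_\infty
\]
for every even $r\ge2$, and Lemma~\ref{lem:tail} completes the proof.
\end{proof}

\end{document}
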